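# The Exact Cost of Proximal Averaging in Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal average methods minimize a smooth function plus several nonsmooth terms while seeing only the average of the terms' proximal mappings. Varying the averaging parameter is known to help in practice. We ask how much it can help in the worst case, and which schedule is best. Let $L$ be the smoothness constant, $M$ the root-mean-square Lipschitz constant of the terms, and $R$ the distance to a solution. We prove that the optimal number of iterations for accuracy $\epsilon$, over all deterministic methods and adaptive parameter rules, is $R\sqrt{L/\epsilon+M^2/(2\epsilon^2)}$ up to an *additive* logarithm. A new method with three state vectors attains this bound. Without the smooth term, we find the exact minimax error for every number of iterations and show that only one prescribed schedule attains it. A fixed parameter asymptotically loses a factor between $\sqrt2$ and $2$.

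## Introduction

Let $\mathbb X$ be a Euclidean space. We study the multi-term composite problem

$$F^*:=\min_{x\in\mathbb X}F(x)=f(x)+g(x),\qquad g=\sum_{i=1}^N\alpha_ig_i, \tag{1}$$

where the weights $\alpha_i>0$ sum to one, each $g_i$ is proper, closed and convex, and $f$ is convex with an $L$-Lipschitz gradient. We assume that some minimizer $x^*$ has $\|x^*\|\le R$. In the standard setting, $g_i$ is $M_i$-Lipschitz with $\sum_i\alpha_iM_i^2\le M^2$.

In applications such as overlapping group Lasso and graph-guided fused Lasso, the proximal mapping is cheap for each $g_i$ and expensive for $g$. Yu (2013) therefore replaced it by

$$P_\gamma(v):=\sum_{i=1}^N\alpha_i\,\mathrm{Prox}^\gamma_{g_i}(v), \tag{2}$$

which is the proximal mapping of the proximal average $g_\gamma$ (Bauschke et al. 2008). The same mapping is an exact round of FedProx (Li et al. 2020). Yu's PA-APG method applies FISTA (Beck and Teboulle 2009) to $f+g_\gamma$ with a fixed $\gamma$. Shen et al. (2017) let $\gamma$ decay like $1/k$, as in variable smoothing (Orabona, Argyriou, and Srebro 2012; Boţ and Hendrich 2015; Tran-Dinh 2015). Their APA-APG method ran about five times faster than PA-APG in their experiments, although both have rate $\mathcal O(1/k)$. This suggests a question: *what is the best possible use of the mappings $P_\gamma$, and what is the freedom to vary $\gamma$ worth?*

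Orders of magnitude cannot answer it. Primal-dual methods attain $\mathcal O(LR^2/k^2+MR/k)$ (Chen, Lan, and Ouyang 2014), and the order $MR/k$ is unimprovable even when the proximal mappings are available separately (Woodworth and Srebro 2016). Exact answers are known for $g=0$ (Kim and Fessler 2016; Drori 2017) and for $N=1$. In the latter case Jang, Das Gupta, and Ryu (2023) proved that their method OptISTA is exactly optimal, and they also settled $f=0$ with prescribed parameters. When $N=1$, however, $P_\gamma$ has no bias, so there is no trade-off between bias and stepsize.

We answer the question for the mappings (2). Let $K^*(\epsilon)$ be the least number of rounds, each using one gradient and one evaluation of (2), in which a deterministic method can guarantee accuracy $\epsilon$. We prove that

$$\kappa-\tfrac54\ln(\kappa+2)-6\le K^*(\epsilon)\le\lceil\kappa\rceil,\qquad \kappa:=R\sqrt{\frac L\epsilon+\frac{M^2}{2\epsilon^2}}. \tag{3}$$

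Thus the squares of the smooth and nonsmooth costs add, for every ratio of $L$ to $M$. For $f=0$ we obtain the exact minimax error and the unique optimal schedule. The upper bound in (3) comes from a method that gives the gradient and proximal steps staggered weights. The lower bounds use two terms that mirror each other in one coordinate. Averaging hides this coordinate, yet it limits the progress of every query, however large $\gamma$ is.

The next section defines the model and gives the basic inequality. We then present two algorithms, establish matching upper and lower bounds, and compare with fixed parameters and with separate proximal mappings. All proofs are in the supplemental material at the end.

Throughout, $\mathrm{Prox}^\gamma_g(v):=\arg\min_y g(y)+\frac1{2\gamma}\|y-v\|^2$, and empty sums are zero.

## Averaged Proximal Mapping and Its Dual Variance

Our upper bounds hold on a class larger than the standard one.

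**Definition 1** *An instance of (1) belongs to $\mathcal F$ if $g_i=\phi+h_i$, where $\phi$ is proper, closed and convex, $h_i:\mathbb X\to\mathbb R$ is $M_i$-Lipschitz, and $\sum_i\alpha_iM_i^2\le M^2$. It belongs to $\mathcal F_{\rm lip}$ if this holds with $\phi=0$, and to $\mathcal F_{\rm lin}$ if it holds with every $h_i$ linear.*

Here $\mathcal F_{\rm lip}$ is the standard class. In $\mathcal F_{\rm lin}$ the terms differ only by linear functions.

**Definition 2** *A $K$-round method knows $L,M,R$. In each round it queries $\nabla f$ at one point and then $P_\gamma$ at one point. It finally returns some $\widehat x$. The points, the parameters $\gamma>0$ and the output are arbitrary deterministic functions of the earlier answers. Its worst-case error on a class is the supremum of $F(\widehat x)-F^*$ over all instances, of any dimension and with any $N$ and weights.*

For a query $(v,\gamma)$, put $p^i=\mathrm{Prox}^\gamma_{g_i}(v)$ and $u^i=(v-p^i)/\gamma\in\partial g_i(p^i)$. Define

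$$p=P_\gamma(v),\qquad s=\sum_i\alpha_iu^i=\frac{v-p}\gamma,\qquad \omega^2=\sum_i\alpha_i\|u^i-s\|^2,\quad \omega\ge0. \tag{4}$$

The method sees $p$ and $s$ but not $\omega$. The variance $\omega^2$ is the quantity $\|u\|_{\mathcal C}^2$ in the dual formulation of $g_\gamma$ given by Shen et al. (2017). In the analysis we also allow $\gamma=0$, meaning that $p^i=p=v$, the $u^i\in\partial g_i(v)$ are arbitrary, and $s$ is their mean.

**Lemma 1** *Consider an instance in $\mathcal F$. For any points $y^i$ with mean $\bar y=\sum_i\alpha_iy^i$,*

$$g(\bar y)\le\sum_i\alpha_ig_i(y^i)+M\Big(\sum_i\alpha_i\|y^i-\bar y\|^2\Big)^{1/2}. \tag{5}$$

*Take any $n$ queries and weights $a_k>0$. Put $A_k=\sum_{j=1}^ka_j$ and $\omega_{n+1}=M$. Then*

$$A_n\big(g(p_n)-g(x^*)\big)\le\sum_{k=1}^n\langle s_k,A_kp_k-A_{k-1}p_{k-1}-a_kx^*\rangle+\Omega_n, \tag{6}$$

*where $\Omega_n:=\sum_{k=1}^nA_k\gamma_k\,\omega_k(\omega_{k+1}-\omega_k)$.*

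**Remark 1** *The term $\Omega_n$ contains the whole cost of averaging. If $A_k\gamma_k$ is nondecreasing, then $\omega_k(\omega_{k+1}-\omega_k)\le\frac12(\omega_{k+1}^2-\omega_k^2)$ and summation by parts give*

$$\Omega_n\le\tfrac12A_n\gamma_nM^2. \tag{7}$$

## Optimal Proximal Average Methods

We first treat $L>0$. Given $\eta\in(0,\infty]$, define

$$t_k=\min\Big\{\frac k{2L},\eta\Big\},\qquad a_k=t_k+t_{k+1},\qquad b_k=t_{k-1}+t_{k+1}. \tag{8}$$

Let $A_k=\sum_{j=1}^ka_j$ and $B_k=\sum_{j=1}^kb_j$, and put

$$\Pi_k=\frac{B_k}L-t_k^2,\qquad \nu_k=\frac{B_k}L-b_kt_{k+1},\qquad \Delta_k=t_{k+1}^2-t_k^2.$$

**Algorithm 1** Staggered Proximal Average (SPA)

> **Parameters:** Choose $\eta$. Let $p_0=z_0=m_0=0$.
>
> **for** $k=1,2,\dots$ **do**
>
> - $x_k:=\big(A_{k-1}p_{k-1}+t_{k+1}(z_{k-1}-t_{k-1}m_{k-1})\big)/B_k$ and $r_k:=\nabla f(x_k)$;
> - $v_k:=\big(A_{k-1}p_{k-1}+a_k(z_{k-1}-b_kr_k)\big)/A_k$ and $\gamma_k:=a_kt_{k+1}/A_k$;
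> - $p_k:=P_{\gamma_k}(v_k)$ and $s_k:=(v_k-p_k)/\gamma_k$;
> - $z_k:=z_{k-1}-b_kr_k-a_ks_k$;
> - $m_k:=(t_{k-1}t_{k+1}m_{k-1}+\nu_kr_k-\Delta_ks_k)/\Pi_k$;
>
> **end for**

For $f=0$ and $M>0$ we use the sequences

$$\theta_1=1,\qquad S_k=\frac{(\theta_k+1)^3}{2\theta_k},\qquad\theta_{k+1}=\frac{1+\sqrt{1+8S_k}}2. \tag{9}$$

Thus $S_1=4$, $S_2\approx12.39$ and $S_3\approx24.99$. Set $\iota=1$ for $\mathcal F_{\rm lip}$, and $\iota=0$ for $\mathcal F$ and $\mathcal F_{\rm lin}$. Given $K\ge1$, define $E_K$ and positive numbers $w_k,d_k$ by

$$E_K=\frac{MR}{\iota+\sqrt{S_K}},\qquad w_{K+1}^2=\frac{M^2\sqrt{S_K}}{\iota+\sqrt{S_K}},\qquad w_{k+1}=\Big(1+\frac1{\theta_k}\Big)w_k,\qquad d_k=w_k(w_{k+1}-w_k) \tag{10}$$

for $1\le k\le K$.

**Algorithm 2** Optimal Proximal Average (OPA), for $f=0$

> **Parameters:** Let $a_k=E_K/d_k$, $A_k=\sum_{j=1}^ka_j$, $\gamma_k=\gamma_k^*:=E_K/(w_kw_{k+1})$, and $p_0=z_0=0$.
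>
> **for** $k=1,\dots,K$ **do**
>
> - $v_k:=(A_{k-1}p_{k-1}+a_kz_{k-1})/A_k$;
> - $p_k:=P_{\gamma_k}(v_k)$;
> - $z_k:=z_{k-1}-a_k(v_k-p_k)/\gamma_k$;
>
> **end for**
>
> **Return** $\widehat x=(\sqrt{S_K}\,p_K+\iota z_K)/(\sqrt{S_K}+\iota)$.

**Remark 2** **(1)** *The loop of Algorithm 2 is the accelerated proximal point scheme of Güler (1992), with variable parameters as in Barré, Taylor, and Bach (2020). The new element is the schedule.*

**(2)** *In Algorithm 1 the cumulative weights interlace: $A_{k-1}<B_k<A_k$. The vector $m_k$ is a running average of the $r_j$ and $-s_j$, and it compensates for the offset. The analysis borrows the function $f-\frac1{2L}\|\nabla f\|^2$ from that of the optimized gradient method (Kim and Fessler 2016; Park, Park, and Ryu 2023).*

The next two lemmas collect the properties of the parameters.

**Lemma 2** *In Algorithm 1, $A_k-B_k=t_k$. For $k\ge1$, the numbers $\nu_k$, $\Delta_k$ and $\mu_k:=B_{k-1}/L-b_kt_{k-1}$ are nonnegative, and*

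$$\Pi_{k-1}=t_{k-1}t_{k+1}+\mu_k,\qquad\Pi_k=t_{k-1}t_{k+1}+\nu_k+\Delta_k>0.$$

**Lemma 3** *We have $\sqrt{S_k/2}=k+\frac18\ln k+\mathcal O(1)$. In Algorithm 2, $A_k\gamma_k^*=a_k^2/2$ and $A_K=R\sqrt{S_K}/M$. Moreover, for all real $\omega_1,\dots,\omega_{K+1}$,*

$$\sum_{k=1}^KA_k\gamma^*_k\,\omega_k(\omega_{k+1}-\omega_k)\le\frac{R^2}{2M^2}\,\omega_{K+1}^2. \tag{11}$$

## Iteration Complexity Analysis

### Upper Bounds

**Theorem 1** *On $\mathcal F$, Algorithm 1 satisfies, for every $K\ge1$,*

$$F(p_K)-F^*\le\frac{R^2+a_Kt_{K+1}M^2}{2A_K}. \tag{12}$$

*In particular:*

1. *If $\eta=R/\sqrt{2M^2+4L\epsilon}$, the error is at most $\epsilon$ for all $K\ge\kappa$.*
2. *If $\eta=R/(\sqrt2M)$, the error is at most $\frac{MR}{\sqrt2K}+\frac{2LR^2}{K^2}$ for all $K$.*
3. *If $M=0$ and $\eta=\infty$, the error is at most $\frac{LR^2}{K(K+2)}$ for all $K$.*

**Remark 3** *Part 3 covers ordinary composite minimization, with $N=1$ and $\phi=g$. It gives the optimal leading constant of OptISTA at every iteration of a single run, whereas OptISTA needs $K$ in advance.*

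### Lower Bounds

We start from the resisting oracle of Nemirovsky and Yudin (1983), which Woodworth and Srebro (2016) used for proximal queries.

**Lemma 4** *Fix an instance on $\mathbb R^n$ and sets $\Gamma_k\subseteq(0,\infty)$. Suppose that subspaces $\{0\}=V_0\subseteq\dots\subseteq V_{2K}$ satisfy*

$$\nabla f(V_{2k-2})\subseteq V_{2k-1},\qquad P_\gamma(V_{2k-1})\subseteq V_{2k}\qquad(\gamma\in\Gamma_k,\ 1\le k\le K).$$

*Then every $K$-round method with $\gamma_k\in\Gamma_k$ has error at least $\inf_{V_{2K}}F-F^*$ on $(f\circ U^*,g_i\circ U^*)$ for some linear isometry $U:\mathbb R^n\to\mathbb R^{n+2K+1}$.*

Composition with $U^*$ preserves all three classes. The next lemma hides a scalar coordinate $\zeta$ from the method.

**Lemma 5** *Let $\Psi(y,\zeta)$ be a maximum of finitely many affine functions whose slopes in $\zeta$ lie in $[0,M]$. Take $\alpha_1=\alpha_2=\frac12$ and either*

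$$g_{1,2}(y,\zeta)=\Psi(y,\pm\zeta)\qquad\text{or}\qquad g_{1,2}(y,\zeta)=\Psi(y,-|\zeta|)+M|\zeta|\pm M\zeta. \tag{13}$$

*In both cases the terms are convex and $g(y,\zeta)\ge g(y,0)=\Psi(y,0)$. Moreover, $P_\gamma(y,0)=(y',0)$, where $(y',\zeta')=\mathrm{Prox}^\gamma_\Psi(y,0)$.*

We use the first pair for $\mathcal F_{\rm lip}$, which requires $\Psi$ to be $M$-Lipschitz, and the second pair for $\mathcal F_{\rm lin}\subseteq\mathcal F$.

Our hard function is the classical maximum of coordinates, with a slope in $\zeta$ added to each piece. For $\beta_j,d_j>0$ and $0\le w_1\le\dots\le w_{n+1}$, let

$$\psi(y,\zeta)=\max\Big\{w_1\zeta,\ \max_{1\le j\le n+1}\big(\beta_j+\sqrt{d_j}\,y_j+w_j\zeta\big)\Big\}. \tag{14}$$

The function $\psi(\cdot,0)$ attains its minimum $0$ at $y_j=-\beta_j/\sqrt{d_j}$, a point of squared norm $\sum_j\beta_j^2/d_j$. It is at least $\beta_{n+1}$ wherever $y_{n+1}=0$.

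**Lemma 6** *Let $k\le n$ and $\gamma>0$ satisfy*

$$\beta_l-\beta_k\le\gamma\min\{w_1(w_l-w_k),\ w_k(w_l-w_k)-d_k\}\qquad\text{for all }l>k. \tag{15}$$

*If $y_j=0$ for all $j\ge k$, then $(y',\zeta')=\mathrm{Prox}^\gamma_\psi(y,0)$ has $y'_j=0$ for all $j>k$.*

If the $\beta_j$ are equal and $d_k=w_k(w_{k+1}-w_k)$, then (15) holds for *every* $\gamma$. This is why no adaptive rule can defeat the construction. We can now state the two optimality results.

**Theorem 2** *Let $f=0$ and $M,R>0$. The least worst-case error of a $K$-round method is*

$$\frac{MR}{1+\sqrt{S_K}}\ \text{ on }\mathcal F_{\rm lip},\qquad\frac{MR}{\sqrt{S_K}}\ \text{ on }\mathcal F\text{ and on }\mathcal F_{\rm lin},$$

*and Algorithm 2 attains it. If a method with a prescribed schedule $\gamma_1,\dots,\gamma_K$ attains it, then $\gamma_k=\gamma_k^*$ for every $k$.*

**Theorem 3** *For all $L,M,R,\epsilon>0$, the bounds (3) hold on each of $\mathcal F$, $\mathcal F_{\rm lip}$ and $\mathcal F_{\rm lin}$.*

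**Remark 4** **(1)** *The instance for Theorem 3 keeps a nonsmooth chain of length $n_2$ hidden until a smooth chain of length $n_1$ has been traversed. The chains use squared distances of about $2\epsilon^2n_2^2/M^2$ and $\epsilon n_1^2/L$. Maximizing $n_1+n_2$ within the budget $R^2$ gives $\kappa$.*

**(2)** *For $f=0$, Theorem 2 and Lemma 3 give $K^*=\kappa-\frac18\ln\kappa+\mathcal O(1)$ as $\kappa\to\infty$. A logarithmic correction therefore does occur.*

## Comparisons

We now measure the value of adaptivity and the cost of averaging. In this section $f=0$.

### Fixed Parameter

**Proposition 1** *On each of the three classes, the least worst-case error of $K$-round methods that use a single prescribed $\gamma$ lies between $(1-\mathcal O(K^{-1/2}))MR/K$ and $\sqrt2MR/K$. In contrast, the loop of Algorithm 2 with $a_k=2\gamma_1$, $\gamma_k=\gamma_1/k$ and $\gamma_1=R/(\sqrt2M)$ gives $F(p_K)-F^*\le MR/(\sqrt2K)$ for every $K$.*

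The last method is APA-APG2 of Shen et al. (2017) with their parameters $a=1$ and $L_f=0$. So when $f=0$, their harmonic schedule with the right $\gamma_1$ is asymptotically optimal, and no method with a fixed parameter can match it.

### Separate Proximal Mappings

The following standard ergodic bound for Peaceman–Rachford splitting (Lions and Mercier 1979; Davis and Yin 2014) is included only for comparison.

**Proposition 2** *If each round may query the mappings $\mathrm{Prox}^\gamma_{g_i}$ separately and at different points, then error $MR/(2K)$ is attainable on $\mathcal F$.*

Averaging thus costs asymptotically a factor of at least $\sqrt2$. In particular, Theorem 2 cannot follow from a lower bound for separate access. Table 1 collects the constants. Its first row optimizes the bound $2R^2/(\gamma K^2)+\gamma M^2/2$, which combines the FISTA estimate with Yu's inequality $0\le g-g_\gamma\le\gamma M^2/2$.

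Table 1: Leading constant $c$ in the error $cMR/K$ on $\mathcal F_{\rm lip}$.

| Method | $c$ |
|---|---|
| PA-APG, standard analysis | at most $2$ |
| Best method with fixed $\gamma$ | between $1$ and $\sqrt2$ |
| Best method with adaptive $\gamma$ | exactly $1/\sqrt2$ |
| Separate proximal mappings | at most $1/2$ |

## Conclusions

We determined the complexity of composite minimization through averaged proximal mappings up to an additive logarithm, and exactly when the smooth term is absent. Varying the parameter gives a provable constant-factor gain, and for $f=0$ the optimal prescribed schedule is unique. The lower bounds already hold for two terms that differ by a linear function. They concern deterministic methods in dimension of order $K$. Randomized methods and the exact constant for a fixed parameter remain open.

## Supplemental Material

### Proof of Lemma 1

Jensen's inequality for $\phi$ and the Lipschitz bounds on the $h_i$ give

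$$g(\bar y)\le\sum_i\alpha_ig_i(y^i)+\sum_i\alpha_iM_i\|y^i-\bar y\|.$$

Cauchy–Schwarz yields (5).

Put $G_k=\sum_i\alpha_ig_i(p_k^i)$. We have $p_k^i=p_k-\gamma_k(u_k^i-s_k)$, and the vectors $u^i_k-s_k$ have mean zero. Average the subgradient inequalities at the points $p_k^i$, evaluated first at $x^*$ and then, for $k\ge2$, at $p_{k-1}^i$. With Cauchy–Schwarz this gives

$$G_k-g(x^*)\le\langle s_k,p_k-x^*\rangle-\gamma_k\omega_k^2,$$
$$G_k-G_{k-1}\le\langle s_k,p_k-p_{k-1}\rangle-\gamma_k\omega_k^2+\gamma_{k-1}\omega_{k-1}\omega_k.$$

Multiply these by $a_k$ and $A_{k-1}$ respectively, and sum over $k$. Adding $A_n$ times the inequality $g(p_n)-G_n\le\gamma_n\omega_nM$, which follows from (5), proves (6). ∎

### Proof of Lemma 2

Summing $a_j-b_j=t_j-t_{j-1}$ gives $A_k-B_k=t_k$. The sequence $(t_k)_{k\ge0}$ is nondecreasing and concave, so $\Delta_k\ge0$.

With $b_0:=0$, the sequence $(b_k)$ is also concave. At indices $k\ge2$ this is inherited from $(t_k)$, and at $k=1$ it reads $t_1+t_3\le2t_2$. Hence $b_j\ge jb_k/k$ for $j\le k$. It follows that $B_k\ge(k+1)b_k/2$ and $B_{k-1}\ge(k-1)b_k/2$. Since $t_j\le j/(2L)$, we obtain $\nu_k,\mu_k\ge0$.

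The two identities follow by substituting $b_k=t_{k-1}+t_{k+1}$. Finally, $\Pi_1=t_2/L-t_1^2>0$, and $\Pi_k\ge t_{k-1}t_{k+1}>0$ for $k\ge2$. ∎

### Proof of Lemma 3

The recursion (9) can be written as

$$\theta_{k+1}=\tfrac12+\sqrt{(\theta_k+\tfrac32)^2+1+1/\theta_k}.$$

Hence $\theta_k\ge2k-1$ and $\theta_{k+1}-\theta_k=2+\frac1{2\theta_k}+\mathcal O(\theta_k^{-2})$. Summing gives first $\theta_k=2k+\mathcal O(\ln k)$ and then $\theta_k=2k+\frac14\ln k+\mathcal O(1)$. Since $\sqrt{2S_k}=\theta_k+\mathcal O(1)$, the expansion follows.

Set $S_0=0$. Then $S_{k-1}=\theta_k(\theta_k-1)/2$ and $d_k=w_k^2/\theta_k$. By induction,

$$\sum_{j=1}^k\frac1{d_j}=\frac{S_{k-1}+\theta_k}{w_k^2}=\frac{\theta_k(\theta_k+1)}{2w_k^2}=\frac{S_k}{w_{k+1}^2}. \tag{16}$$

Therefore $A_k\gamma_k^*=E_K^2\theta_k^2/(2w_k^4)=a_k^2/2$ and $A_K=E_KS_K/w_{K+1}^2=R\sqrt{S_K}/M$.

Maximizing a concave quadratic in $\omega_k$ gives

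$$\frac{S_{k-1}\omega_k^2}{w_k^4}+\frac{\omega_k(\omega_{k+1}-\omega_k)}{d_k^2}
=\frac{\theta_k^2\omega_k\omega_{k+1}-\frac12\theta_k(\theta_k+1)\omega_k^2}{w_k^4}
\le\frac{\theta_k^3\,\omega_{k+1}^2}{2(\theta_k+1)w_k^4}=\frac{S_k\omega_{k+1}^2}{w_{k+1}^4}.$$

Sum over $k$ and multiply by $E_K^2/2$. Since $E_K^2S_K/w_{K+1}^4=R^2/M^2$, this proves (11). ∎

### Proof of Theorem 1

*Step 1: identities.* Put $q_k=x_k-r_k/L$ and $q_0=0$. The algorithm gives

$$A_kp_k-A_{k-1}p_{k-1}=a_k(z_{k-1}-b_kr_k)-a_kt_{k+1}s_k. \tag{17}$$

Hence $A_kp_k-t_kz_k=A_{k-1}p_{k-1}+t_{k+1}(z_{k-1}-b_kr_k)-\Delta_ks_k$. Subtracting $\Pi_km_k$ leaves $B_kx_k-(b_kt_{k+1}+\nu_k)r_k$, so

$$A_kp_k-t_kz_k-\Pi_km_k=B_kq_k. \tag{18}$$

This also holds for $k=0$. Combining (18) at $k-1$ with the definition of $x_k$ and Lemma 2 gives

$$B_kq_k-B_{k-1}q_{k-1}=b_kz_{k-1}+\mu_km_{k-1}-\frac{B_k}Lr_k. \tag{19}$$

*Step 2: the smooth term.* Write $\widetilde f(x)=f(x)-\frac1{2L}\|\nabla f(x)\|^2$ and $x^+=x-\nabla f(x)/L$. Every convex function with an $L$-Lipschitz gradient satisfies

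$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2$$

(Nesterov 2004, Theorem 2.1.5). Equivalently,

$$\widetilde f(x)\le\widetilde f(y)+\langle\nabla f(x),x^+-y^+\rangle. \tag{20}$$

Convexity also gives $\widetilde f(x_k)\le f(x^*)+\langle r_k,q_k-x^*\rangle+\frac1{2L}\|r_k\|^2$. Weight this by $b_k$, weight (20) for $(x,y)=(x_k,x_{k-1})$ by $B_{k-1}$, and sum. Using (19) and $(B_k+B_{k-1})/L=b_k^2+\mu_k+\nu_k$, we obtain

$$B_K\big(\widetilde f(x_K)-f(x^*)\big)\le\sum_{k=1}^K\Big[b_k\langle r_k,z_{k-1}-x^*\rangle+\mu_k\langle r_k,m_{k-1}\rangle-\frac{b_k^2+\mu_k+\nu_k}2\|r_k\|^2\Big]. \tag{21}$$

*Step 3: the nonsmooth term.* The sequence $A_k\gamma_k=a_kt_{k+1}=(a_k^2+\Delta_k)/2$ is nondecreasing. So (6), (7) and (17) give

$$A_K\big(g(p_K)-g(x^*)\big)\le\sum_{k=1}^K\Big[a_k\langle s_k,z_{k-1}-b_kr_k-x^*\rangle-\frac{a_k^2+\Delta_k}2\|s_k\|^2\Big]+\frac{a_Kt_{K+1}M^2}2. \tag{22}$$

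*Step 4: telescoping.* Let $D_k=\frac12\|z_k-x^*\|^2+\frac12\Pi_k\|m_k\|^2$. Add the $k$th brackets of (21) and (22). The terms without $\mu_k,\nu_k,\Delta_k$ sum to $\frac12\|z_{k-1}-x^*\|^2-\frac12\|z_k-x^*\|^2$. The remaining terms are at most

$$\tfrac12\big(\mu_k\|m_{k-1}\|^2-\nu_k\|r_k\|^2-\Delta_k\|s_k\|^2\big)\le\tfrac12\Pi_{k-1}\|m_{k-1}\|^2-\tfrac12\Pi_k\|m_k\|^2.$$

The last inequality is Jensen's, because Lemma 2 makes $m_k$ a convex combination of $m_{k-1}$, $r_k$ and $-s_k$. Thus all the brackets together are at most $D_0-D_K$.

*Step 5: passing from $x_K$ to $p_K$.* Put $r=\nabla f(p_K)$. By (20) and by convexity,

$$f(p_K)\le\widetilde f(x_K)+\langle r,p_K-q_K\rangle-\tfrac1{2L}\|r\|^2,\qquad f(p_K)\le f(x^*)+\langle r,p_K-x^*\rangle.$$

Weight these by $B_K$ and $t_K$. Using (18) and $B_K/L=t_K^2+\Pi_K$, we get

$$\begin{aligned}&A_K\big(f(p_K)-f(x^*)\big)-B_K\big(\widetilde f(x_K)-f(x^*)\big)\\&\qquad\le t_K\langle r,z_K-x^*\rangle+\Pi_K\langle r,m_K\rangle-\frac{t_K^2+\Pi_K}2\|r\|^2\le D_K.\end{aligned}$$

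Adding (21) and (22) and using $D_0\le R^2/2$ proves (12).

*Step 6: the three cases.* We have $a_Kt_{K+1}\le2\eta^2$ and $A_K\ge2\int_0^K\min\{t/(2L),\eta\}\,dt$. The latter bound equals $K^2/(2L)$ if $K\le2L\eta$ and $2\eta(K-L\eta)$ otherwise. For finite $\eta$ it is always at least $2\eta(K-L\eta)$.

In case 1, $\kappa=R^2/(2\epsilon\eta)$. So $K\ge\kappa$ implies $2\epsilon A_K\ge2R^2-4\epsilon L\eta^2=R^2+2\eta^2M^2$.

In case 2, the error is at most $R^2/A_K$, and $1/A_K\le1/(2\eta K)+2L/K^2$ in both ranges of $K$.

In case 3, $A_K=K(K+2)/(2L)$. ∎

### Proof of Lemma 4

Call the query points $x_1,\dots,x_{2K}$ and the output $x_{2K+1}$. Put $V_{2K+1}=\mathbb R^n$. We build $U$ during the run, so that it is defined on $V_{j-1}$ when $x_j$ is produced. We then extend it isometrically to $V_j$, mapping $V_j\cap V_{j-1}^\perp$ into the orthogonal complement of $UV_{j-1}$ and $x_1,\dots,x_j$. The dimension $n+2K+1$ leaves room for this.

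For the final $U$, the vector $y=U^*x_j$ lies in $V_{j-1}$ and depends only on $U|_{V_{j-1}}$. The correct answer to query $j$ is $U\nabla f(y)$ or $x_j+U(P_\gamma(y)-y)$. By hypothesis it depends only on $U|_{V_j}$, so it can be given at step $j$. Finally, $U^*x_{2K+1}\in V_{2K}$. ∎

### Proof of Lemma 5

Write $\Psi=\max_j\{e_j(y)+w_j\zeta\}$ with $e_j$ affine. For the first pair, convexity gives $g(y,\zeta)\ge\Psi(y,0)$. For the second pair, $g=\max_j\{e_j(y)+(M-w_j)|\zeta|\}$, which is convex and at least $\Psi(y,0)$.

In both cases $g_1\ge\Psi$, with equality where $\zeta\le0$. Since all $w_j\ge0$, we have $\zeta'\le0$. Hence $\mathrm{Prox}^\gamma_{g_1}(y,0)=(y',\zeta')$. As $g_2(y,\zeta)=g_1(y,-\zeta)$, the second proximal point is $(y',-\zeta')$. ∎

### Proof of Lemma 6

Call the pieces of (14) $\ell_0,\ell_1,\dots,\ell_{n+1}$, and let $\psi_k=\max_{j\le k}\ell_j$. The point $p=\mathrm{Prox}^\gamma_{\psi_k}(y,0)$ equals $(y,0)-\gamma\sum_{j\le k}\lambda_j\nabla\ell_j$ for some convex weights $\lambda_j$. Its $k$th coordinate is $-\gamma\lambda_k\sqrt{d_k}$, and its later $y$-coordinates vanish. Its $\zeta$-coordinate is $-\gamma\bar w$, where $\bar w\ge\lambda_kw_k+(1-\lambda_k)w_1$.

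For $l>k$, a convex combination of the two bounds in (15) gives

$$\ell_l(p)-\ell_k(p)=\beta_l-\beta_k+\gamma\lambda_kd_k-\gamma\bar w(w_l-w_k)\le0.$$

Thus $\psi(p)=\psi_k(p)$. Since $\psi\ge\psi_k$ everywhere, $p=\mathrm{Prox}^\gamma_\psi(y,0)$. ∎

### Proof of Theorem 2

*Upper bound.* In the loop of Algorithm 2, $A_kp_k-A_{k-1}p_{k-1}=a_kz_{k-1}-A_k\gamma_ks_k$. For any parameters with $a_k^2\le2A_k\gamma_k$, telescoping therefore gives

$$\sum_{k=1}^K\langle s_k,A_kp_k-A_{k-1}p_{k-1}-a_kx^*\rangle\le\tfrac12R^2-\tfrac12\|z_K-x^*\|^2. \tag{23}$$

If $\iota=0$, then (6), (11) and (23) bound the error by $R^2/A_K=E_K$.

If $\iota=1$, append a fictitious query at $\widehat x$ with $\gamma_{K+1}=0$ and $a_{K+1}=R/M$. Then $A_{K+1}\widehat x-A_Kp_K=a_{K+1}z_K$. On $\mathcal F_{\rm lip}$ we also have $\|s_{K+1}\|^2+\omega_{K+1}^2=\sum_i\alpha_i\|u_{K+1}^i\|^2\le M^2$. Applying (6) with $n=K+1$ gives

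$$\begin{aligned}A_{K+1}\big(F(\widehat x)-F^*\big)&\le\frac{R^2}2-\frac12\|z_K-x^*\|^2+\frac RM\langle s_{K+1},z_K-x^*\rangle+\frac{R^2\omega_{K+1}^2}{2M^2}\\&\le\frac{R^2}2+\frac{R^2}{2M^2}\big(\|s_{K+1}\|^2+\omega_{K+1}^2\big)\le R^2.\end{aligned}$$

The error is thus at most $R^2/A_{K+1}=E_K$.

*Lower bound.* In (14) take $n=K$, all $\beta_j=\beta$, and $w_k,d_k$ from (10). Use $\Psi=\psi$ in (13).

If $\iota=1$, put $d_{K+1}=M^2-w_{K+1}^2$. Then $\psi$ is $M$-Lipschitz, since $d_k+w_k^2=w_kw_{k+1}<M^2$ for $k\le K$. By (16), $\sum_{j\le K+1}1/d_j=R^2/E_K^2$.

If $\iota=0$, then $\sum_{j\le K}1/d_j=R^2/E_K^2$, and $d_{K+1}$ may be taken as large as we wish.

In either case, every $\beta<E_K$ gives an instance with a minimizer of norm at most $R$. Condition (15) holds for all $\gamma$. By Lemmas 5 and 6, we may apply Lemma 4 with $V_{2k}=V_{2k+1}$ spanned by the first $k$ coordinates of $y$. Every method therefore has worst-case error at least $\beta$. Let $\beta\uparrow E_K$.

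*Uniqueness.* Suppose that a prescribed schedule has $\gamma_j\ne\gamma_j^*$. In the preceding instance, add $\delta$ to $\beta_1,\dots,\beta_j$ and add $\delta/\gamma_j$ to $d_j$.

Consider (15) with $\gamma=\gamma_k$. For $l=k+1$, its second bound is an equality for every $\delta$. All its other bounds are strict at $\delta=0$, as is $d_j+w_j^2<M^2$. So the construction remains valid for small $\delta$ of either sign, whatever the value of $\beta>|\delta|$.

Let $Q(\beta,\delta)=\sum_k\beta_k^2/d_k$, omitting the arbitrarily small last term if $\iota=0$. Then $Q(E_K,0)=R^2$, and by Lemma 3,

$$\partial_\delta Q(E_K,0)=2A_j-\frac{a_j^2}{\gamma_j}=2A_j\Big(1-\frac{\gamma_j^*}{\gamma_j}\Big)\ne0.$$

Choose a small $\delta$ with $Q(E_K,\delta)<R^2$, and then $\beta>E_K$ with $Q(\beta,\delta)<R^2$. Lemma 4 with $\Gamma_k=\{\gamma_k\}$ gives a worst-case error of at least $\beta>E_K$. ∎

### Proof of Theorem 3

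The upper bound is part 1 of Theorem 1. For the lower bound, replace $F$ by $\epsilon^{-1}F(R\kappa^{-1/2}\,\cdot)$. We may then assume that $\epsilon=1$ and $R^2=\kappa=L+M^2/2$.

Let $K\ge0$ and $H=\sum_{j=1}^{K+1}1/j$. We claim that no $K$-round method guarantees error at most $1$ if

$$K+\tfrac54H+4<\kappa. \tag{24}$$

Then (24) fails at $K=K^*\le\lceil\kappa\rceil$, where $H\le1+\ln(\kappa+2)$, and (3) follows.

It suffices to find an instance with $\|x^*\|^2<\kappa$ for which Lemma 4, with all $\gamma$ allowed, gives error at least $1$. Indeed, passing to $\lambda F(\cdot/\lambda)$ with $\lambda$ slightly above $1$ preserves the class and the subspaces, and makes the error exceed $1$.

*The smooth chain.* We smooth a maximum of coordinates, as in Guzmán and Nemirovski (2015) and Drori (2017). Let $n_1\ge0$ satisfy $n_1+1\le L$. Let $\chi(\xi)$, for $\xi\in\mathbb R^{n_1+1}$, be the function (14) with all $w_j=0$ and

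$$\beta_j=\frac{L+1}j,\quad d_j=\frac{L(L+1)}{j(j+1)}\quad(j\le n_1),\qquad\beta_{n_1+1}=1+\frac1L,\quad d_{n_1+1}=1.$$

Define $f(\xi)=\min_{\xi'}\{\chi(\xi')+\frac L2\|\xi-\xi'\|^2\}$. This function is convex, and its gradient $L(I-\mathrm{Prox}_\chi^{1/L})$ is $L$-Lipschitz. For $l>k$ we have $\beta_l\le(L+1)/(k+1)=\beta_k-d_k/L$, so (15) holds with $\gamma=1/L$. Each gradient therefore reveals at most the next coordinate.

Write $\tau=\xi_{n_1+1}$. The first and last pieces of $\chi$ give

$$f\ge0,\qquad f\ge1+\frac1{2L}+\tau. \tag{25}$$

Set $\xi_j=-\beta_j/\sqrt{d_j}$ for $j\le n_1$. Then $f=0$ at $\tau=-1-1/L$. Using that point as $\xi'$ shows that $f=1/(2L)$ at $\tau=-1$. For these coordinates,

$$\sum_{j\le n_1}\xi_j^2=\Big(1+\frac1L\Big)\sum_{j\le n_1}\Big(1+\frac1j\Big)\le n_1+H+2\qquad(n_1\le K).$$

*The nonsmooth chain.* Let $n_2\ge0$ satisfy $2n_2+4\le M^2$. Let $\psi(y,\zeta)$ be (14) with $n=n_2$ and

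$$\beta_j=1,\qquad w_j=\sqrt{2j},\qquad d_j=2\big(\sqrt{j(j+1)}-j\big)\le1.$$

Condition (15) holds for all $\gamma$. Since $1/d_j=\frac12(1+\sqrt{1+1/j})\le1+\frac1{4j}$, the function $\psi(\cdot,0)$ vanishes at a point $y^*$ with $\|y^*\|^2\le n_2+1+H/4$, provided $n_2\le K$.

*Joining the chains.* Suppose that $L\ge1$ and $M^2\ge4$. By (24),

$$(\lfloor L\rfloor-1)+(\lfloor M^2/2\rfloor-2)>\kappa-5>K,$$

so we can choose admissible $n_1,n_2$ with $n_1+n_2=K$. Take $f$ as above and form $g_1,g_2$ by (13) from

$$\Psi(\xi,y,\zeta)=\max\{0,\ \psi(y,\zeta)-1-\tau\}.$$

Every piece of $\Psi$ has squared gradient norm at most $2n_2+4\le M^2$.

By Lemma 5, $g\ge-1-\tau$, so (25) gives $F\ge1/(2L)$. Equality holds at the point with the $\xi_j$ chosen above, $\tau=-1$, $y=y^*$ and $\zeta=0$. Its squared norm is at most $K+\frac54H+4<\kappa$. On the other hand, if $y_{n_2+1}=\zeta=0$, then $g\ge-\tau$ and hence $F\ge F^*+1$.

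It remains to give the subspaces for Lemma 4. For $k\le n_1$, let $V_{2k-1}=V_{2k}$ be spanned by the coordinates $\xi_1,\dots,\xi_k$. On this subspace $\Psi$ takes its minimum value $0$, so $P_\gamma$ is the identity there.

For $k=n_1+j$ with $j\ge1$, let $V_{2k-1}$ be spanned by all of $\xi$ and $y_1,\dots,y_{j-1}$, and let $V_{2k}$ also contain $y_j$. These subspaces contain every gradient of $f$. Each subgradient of $\Psi$ is $\lambda$ times a subgradient of $\psi-1-\tau$ for some $\lambda\in[0,1]$. So the $(y,\zeta)$-part of $\mathrm{Prox}^\gamma_\Psi(\xi,y,0)$ is $\mathrm{Prox}_\psi^{\lambda\gamma}(y,0)$, read as $(y,0)$ if $\lambda=0$. Lemmas 5 and 6 now give $P_\gamma(V_{2k-1})\subseteq V_{2k}$.

Since $y_{n_2+1}=\zeta=0$ on $V_{2K}$, the error is at least $1$.

*The remaining cases.* If $L<1$, then $M^2/2>K+4$. Take $f=0$ and $\Psi=\psi$ with $n_2=K$. The error is at least $1$, and $\|x^*\|^2\le K+1+H/4<\kappa$.

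If $M^2<4$, then $L>K+3$. Take $g_i=0$ and $n_1=K$. On $V_{2K}$ we have $\tau=0$, so $f\ge1$ by (25). The minimum $0$ is attained at a point of squared norm at most $K+H+2+(4/3)^2<\kappa$. ∎

### Proof of Proposition 1

*Upper bounds.* Run the loop of Algorithm 2 with $a_k^2\le2A_k\gamma_k$ and $A_k\gamma_k$ nondecreasing. By (6), (7) and (23),

$$F(p_K)-F^*\le\frac{R^2}{2A_K}+\frac{\gamma_KM^2}2.$$

The choice $\gamma_k=\gamma=\sqrt2R/(MK)$ and $a_k=k\gamma$ gives at most $\sqrt2MR/K$. The stated harmonic choice gives $MR/(\sqrt2K)$.

*Lower bound.* Fix $K\ge2$ and any $\gamma,\beta>0$. Put

$$W=M\sqrt{1-1/K},\quad T=K+\sqrt K+1,\quad\delta=\min\Big\{\beta,\frac{\beta^2}{\gamma W^2}\Big\},\quad\rho_j=\frac{\delta T}{j+\sqrt K}.$$

Then $\rho_{K+1}=\delta$, and the AM–GM inequality gives $\beta\le\delta+\gamma W^2/4$. In (14) take $n=K$ and

$$(\beta_j,w_j,d_j)=\Big(\rho_j,\ \frac W2,\ \min\Big\{\frac{\rho_j-\rho_{j+1}}\gamma,\frac{M^2}2\Big\}\Big)\qquad(j\le K),$$

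with $(\beta_{K+1},w_{K+1},d_{K+1})=(\beta,W,M^2/K)$. Then $\psi$ is $M$-Lipschitz.

For $k<l\le K$ we have $\beta_l-\beta_k\le-\gamma d_k$, and also $\beta_{K+1}-\beta_k\le\gamma(W^2/4-d_k)$. So (15) holds for this $\gamma$, and Lemmas 4–6 give error at least $\beta$.

Since $\rho_j^2/(\rho_j-\rho_{j+1})\le\delta T(1+K^{-1/2})$ and $\sum_{j\le K}\rho_j^2\le\delta^2T^2/\sqrt K$, the minimizer satisfies

$$\|x^*\|^2\le\gamma\delta T^2+\frac{2\delta^2T^2}{M^2\sqrt K}+\frac{\beta^2K}{M^2}\le\frac{\beta^2K^2}{M^2}\big(1+\mathcal O(K^{-1/2})\big),$$

uniformly in $\gamma$. Choose $\beta$ so that the right side equals $R^2$. ∎

### Proof of Proposition 2

Start from $z=0$ and $\lambda^i=0$. In each round query $p^i=\mathrm{Prox}^\gamma_{g_i}(z+\gamma\lambda^i)$. Put $u^i=(z+\gamma\lambda^i-p^i)/\gamma$ and $s=\sum_i\alpha_iu^i$, and update

$$z_+=z-2\gamma s,\qquad\lambda^i_+=2(u^i-s)-\lambda^i.$$

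The $\lambda^i$ keep mean zero. Also $p^i=\frac12(z+z_+)+\frac\gamma2(\lambda^i-\lambda_+^i)$ and $u^i=s+\frac12(\lambda^i+\lambda^i_+)$. With $\|\lambda\|^2=\sum_i\alpha_i\|\lambda^i\|^2$, the subgradient inequalities give

$$\sum_i\alpha_ig_i(p^i)-F^*\le\frac{\|z-x^*\|^2-\|z_+-x^*\|^2}{4\gamma}+\frac\gamma4\big(\|\lambda\|^2-\|\lambda_+\|^2\big).$$

The time averages of the $p^i$ over $K$ rounds differ from their weighted mean $\widehat x$ by $-\gamma\lambda_K^i/(2K)$. Jensen's inequality and (5) yield

$$K\big(F(\widehat x)-F^*\big)\le\frac{R^2}{4\gamma}-\frac\gamma4\|\lambda_K\|^2+\frac{\gamma M}2\|\lambda_K\|\le\frac{R^2}{4\gamma}+\frac{\gamma M^2}4.$$

Take $\gamma=R/M$. ∎
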